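\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\B}{\mat{B}}
\newcommand{\Cm}{\mat{C}}
\newcommand{\D}{\mat{D}}
\newcommand{\F}{\mat{F}}
\newcommand{\Gm}{\mat{G}}
\newcommand{\Hm}{\mat{H}}
\newcommand{\I}{\mat{I}}
\newcommand{\M}{\mat{M}}
\newcommand{\N}{\mat{N}}
\newcommand{\X}{\mat{X}}
\newcommand{\Y}{\mat{Y}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Multilevel Trace Estimation in Nearly Input-Sparsity Time\\ for Schatten Quasi-Norms with $p>1/2$\\ and for Log-Determinants under Moderate Spectral Decay}
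\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a multilevel trace estimator for slowly growing spectral sums of a matrix $\A$ whose entries are available. For each fixed $p\in(1/2,1)$ and every $\A$, it estimates the Schatten quasi-norm to relative error $\eps$ in $\Ot(\nnz(\A)\,\eps^{-1-1/p})$ arithmetic operations. The cost remains nearly linear in $\nnz(\A)$ for $p>1/4$ if $\A$ is positive semi-definite, and for every $p>0$ if the sparsity pattern has bounded degeneracy. The same method gives relative-error estimates of regularized log-determinants, effective dimensions, and singular value counts, with the condition number replaced by a power mean. Their cost is nearly linear when the singular values decay like $i^{-\gamma}$ with $\gamma<2$, or $\gamma<4$ in the semi-definite case, and the threshold is at least the smallest singular value. Each level uses its own matrix, obtained by shrinking a few rows and columns of $\A$ until uniformly sampled principal submatrices form a recursive preconditioner. The analysis assumes exact arithmetic.
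\end{abstract}

\section{Introduction}
Let $\A\in\mathbb{R}^{d\times d}$ be symmetric, with singular values $\sigma_1\ge\dots\ge\sigma_d$. We study the cost of estimating
\begin{equation}\label{eq:sum}
  \tr f(|\A|)=\sum_{i=1}^d f(\sigma_i)
\end{equation}
to relative error $\eps$ when $f$ grows more slowly than $x$. A rectangular matrix $\X$ is covered by taking $\A=\left[\begin{smallmatrix}0&\X\\ \X^T&0\end{smallmatrix}\right]$.

The main examples are $f(x)=x^p$ with $p<1$, which gives the Schatten quasi-norm, and $f(x)=\log(1+x/t)$ and $f(x)=x/(x+t)$, which give the regularized log-determinant and the effective dimension. All three act as soft versions of the rank. They are difficult because the small singular values may supply most of the sum, while the large ones dictate the degree of a polynomial approximation to $f$.

The standard methods combine such an approximation with Hutchinson's estimator \cite{hutchinson,han,ubaru,ck}. Hallman and Troester \cite{ht} showed that multilevel Monte Carlo can move most of the samples to low degrees. The highest level must still be sampled once, however, so the cost is at least $\nnz(\A)$ times a constant multiple of the full degree. In large dimension, every method that sees $\A$ only through matrix-vector products pays for this degree in the worst case \cite{dem}. Deflation reduces the cost but leaves a power of $d$ \cite{bhatt}.

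Methods that read the entries of $\A$ can do better. For fixed $\eps$ and uniformly sparse rows, Musco, Netrapalli, Sidford, Ubaru, and Woodruff \cite{musco} estimate $\sum_i\sigma_i^p$, $p\le2$, in time
\[
  \Ot\Big(\nnz(\A)\,d^{\frac{2-p}{2+p}}+d^{\frac{4-p}{2+p}}\sqrt{\nnz(\A)}\Big).
\]
Improving on \cite{dmy}, Derezi\'nski and Sidford \cite{ds} obtain $\Ot(\nnz(\A)+d^2)$ for $p>1/2$, and their positive definite solver has the corresponding threshold $p>1/4$. This is nearly optimal for dense matrices. We remove the term $d^2$ over the same ranges of $p$. For general matrices the result is as follows.

\begin{quote}
For fixed $p\in(1/2,1]$, the sum $\sum_i\sigma_i^p$ can be estimated to relative error $\eps$, with high probability, in $\Ot(\nnz(\A)\,\eps^{-1-1/p})$ operations. Nothing is assumed about the spectrum or the sparsity pattern.
\end{quote}

\subsection{Our approach}
We write \eqref{eq:sum} as a weighted sum of resolvent traces, one for each level. A resolvent trace changes little when a few rows and columns of the matrix are altered, so every level may use its own modified matrix. We choose that matrix to be \emph{flat}, meaning that the diagonal of its $p$th absolute power is uniformly small.

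A flat matrix can be preconditioned by a principal submatrix chosen uniformly at random. Keeping each index with probability $\rho$ keeps each off-diagonal entry with probability $\rho^2$, whatever the sparsity pattern may be. The submatrix has to be used about $\rho^{-1/p}$ times, or $\rho^{-1/(2p)}$ times in the semi-definite case. Comparing these quantities with $\rho^2$ gives the thresholds $1/2$ and $1/4$.

Several ingredients come from earlier work. The reduction of spectral sums to ridge regression follows \cite{musco}. Recursive preconditioning is familiar from \cite{st}, and chains with increasing regularization linked by the Woodbury identity are central to \cite{ds}. That reweighting a few rows makes uniform sampling effective was shown in \cite{uniform}. Our rescaling step resembles the Lewis weight iteration of \cite{lewis}, and it uses a homotopy as in \cite{klmms} and random projections as in \cite{ss}. Multilevel estimators with a different matrix on each level appear in \cite{frommer}. The new elements are a two-sided rescaling that controls all larger scales at once, and the resulting chain of submatrices, which never creates fill.

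\subsection{Summary of contributions}
Let $\alpha=1$ for general $\A$, and let $\alpha=1/2$ if $\A$ is positive semi-definite (PSD). Let $\Delta$ be the \emph{degeneracy} of $\A$: the least integer such that every nonempty principal submatrix has a row with at most $\Delta$ nonzeros. It is at most $\sqrt{\nnz(\A)}$ and at most the largest number of nonzeros in a row. It is bounded for planar patterns, even if they have dense rows.
\begin{itemize}
\item Theorem \ref{thm:schatten} estimates $\sum_i\sigma_i^p$ for $0<p<1$ in $\Ot(\nnz(\A)\Delta^\beta\eps^{-\max\{2,1+\alpha/p\}})$ operations, for any fixed $\beta\ge0$ with $\beta>\alpha/p-2$. In particular, $\beta=0$ is allowed when $p>\alpha/2$.
\item Theorem \ref{thm:logdet} treats log-determinants, effective dimensions, and singular value counts. Its cost depends on a power mean of the singular values above the threshold, which need not be known in advance. Corollary \ref{cor:decay} gives nearly linear time for decay slower than $i^{-2/\alpha}$.
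\item Theorem \ref{thm:solver} solves regularized systems with a flat matrix. Remark \ref{rem:sharp} shows that a smaller exponent of $\Delta$ would beat Chebyshev iteration on general sparse systems.
\item Theorem \ref{thm:flatten} makes any symmetric matrix flat by rescaling a controlled number of rows and columns.
\end{itemize}

\subsection{Outline}
Section \ref{sec:background} collects the known results that we use. Section \ref{sec:solver} constructs the solver, and Section \ref{sec:flatten} constructs the flat matrices. Section \ref{sec:multilevel} defines the estimator and bounds its error and cost. Section \ref{sec:conclusion} discusses limitations.

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the Loewner order, $|\A|=(\A^2)^{1/2}$, and $\A[S,S']$ for a submatrix. Zero rows and columns are discarded, so $d\le\nnz(\A)$. Repeatedly deleting a sparsest row together with its column computes $\Delta$ in $O(\nnz(\A))$ time. Arithmetic operations, elementary functions, and random samples have unit cost.

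Throughout, $\alpha\in\{1,1/2\}$, $p\in(0,1]$, and $\beta\ge0$ are constants satisfying
\begin{equation}\label{eq:eta}
  \eta:=2+\beta-\alpha/p>0.
\end{equation}
The choice $\alpha=1/2$ is permitted only if $\A$ is PSD. Implied constants may depend on $p$ and $\beta$.

We take $0<\eps\le1/10$ and set $n=n_0+d/\eps$, where $n_0$ is a sufficiently large constant. If the problem includes a threshold $t$, we multiply $n$ by $\max\{\|\A\|_F/t,\,t/\|\A\|_F\}$. We put $L=\log n$, and $\Ot$ hides a fixed power of $L$. An event holds \emph{with high probability} if its failure probability can be made at most $n^{-c}$ for any constant $c$. Every union bound below involves $n^{O(1)}$ events.

Finally, for $u>0$ let
\[
  \nu(u)=\#\{i:\sigma_i>u\},\qquad T(u)=\sum_{\sigma_i>u}(\sigma_i/u)^p .
\]
Directly from the definition,
\begin{equation}\label{eq:tail}
  T(\kappa u)\le\kappa^{-p}\,T(u)\qquad(\kappa\ge1).
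\end{equation}

\section{Background}\label{sec:background}

\subsection{Multilevel trace estimation}
For symmetric matrices $\F_k$ and positive integers $m_k$, the multilevel estimator is
\begin{equation}\label{eq:gamma}
  \Gamma=\sum_k\frac1{m_k}\sum_{i=1}^{m_k}\mat{z}_{ik}^T\F_k\mat{z}_{ik},
\end{equation}
where the $\mat z_{ik}$ are independent Rademacher vectors. The following bound is from \cite[Theorem 4.2]{ht}, which builds on \cite{ck}.

\begin{theorem}[Hallman/Troester]\label{thm:ht}
Let $\F_k^\circ$ be the off-diagonal part of $\F_k$. For all $u>0$,
\[
  \Pr\Big(\Big|\Gamma-\sum_k\tr\F_k\Big|\ge u\Big)\le
  2\exp\left(\frac{-u^2/8}{\sum_k\|\F_k^\circ\|_F^2/m_k+u\max_k\|\F_k^\circ\|/m_k}\right).
\]
\end{theorem}

If $\F_k$ is PSD, then $\|\F_k^\circ\|\le\|\F_k\|$ and $\|\F_k^\circ\|_F^2\le\|\F_k\|\tr\F_k$. Taking $u=\eps S$ gives the form that we need.

\begin{corollary}\label{cor:ht}
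Let the $\F_k$ be PSD with $\sum_k\tr\F_k\le S$. If $m_k\ge16cL\eps^{-2}\|\F_k\|/S$ for every $k$, then $|\Gamma-\sum_k\tr\F_k|\le\eps S$ with failure probability at most $2n^{-c}$.
\end{corollary}

\subsection{Chebyshev iteration}
A \emph{$\delta$-solver} for a positive definite matrix $\N$ is a symmetric linear operator $\Z$ with $(1-\delta)\N^{-1}\preceq\Z\preceq(1+\delta)\N^{-1}$. Preconditioned Chebyshev iteration produces such operators \cite{gv,st}.

\begin{lemma}\label{lem:cheb}
Let $\Z_0$ be symmetric with $a\N^{-1}\preceq\Z_0\preceq b\N^{-1}$, where $0<a\le b$ are known. For $0<\delta\le1/2$, there is a $\delta$-solver for $\N$ whose application takes $O(\sqrt{b/a}\,\log(1/\delta))$ vector operations and products with $\N$ and $\Z_0$.
\end{lemma}

We also use the power method, which finds $\hat\sigma\in[\sigma_1,2\sigma_1]$ with high probability from $O(L)$ products with $\A$ \cite{kw}.

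\subsection{Matrix concentration}
The following is a special case of \cite[Theorem 1.1]{tropp}.

\begin{theorem}[Tropp]\label{thm:tropp}
Let $\X_i$ be independent random $d\times d$ matrices with $0\preceq\X_i\preceq u\I$ and $\sum_i\mathbb{E}\X_i=\I$. Then $\frac12\I\preceq\sum_i\X_i\preceq\frac32\I$ with failure probability at most $2d\exp(-1/(10u))$.
\end{theorem}

\section{Linear systems with flat matrices}\label{sec:solver}

\begin{definition}
A symmetric matrix $\Hm$ is \emph{$\theta$-flat} if $(|\Hm|^p)_{ii}\le\theta^p$ for every $i$. It is \emph{admissible} if it has the sparsity pattern of $\A$ and, when $\alpha=1/2$, is PSD.
\end{definition}

A $\theta$-flat matrix may have norm far above $\theta$. The excess is limited by the degeneracy.

\begin{lemma}\label{lem:norm}
If $\Hm$ is admissible and $\theta$-flat, then $\|\Hm\|\le(4\Delta)^{1/p}\theta$.
\end{lemma}
\begin{proof}
Order the indices so that each row $i$ has at most $\Delta$ nonzeros in the columns $j\ge i$. Write $\Hm=\mat U+\mat U^T$ with $\mat U$ upper triangular. By the Cauchy--Schwarz inequality,
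\[
  \|\mat U^T\mat x\|^2\le\sum_j(\Hm^2)_{jj}\sum_{i:\,U_{ij}\ne0}x_i^2\le\Delta\max_j(\Hm^2)_{jj}\,\|\mat x\|^2 .
\]
Since $\Hm^2\preceq\|\Hm\|^{2-p}|\Hm|^p$, we obtain $\|\Hm\|^2\le4\Delta\|\Hm\|^{2-p}\theta^p$.
\end{proof}

\subsection{Lowering the regularization}
Semi-definiteness improves our exponents through the next lemma.

\begin{lemma}\label{lem:lower}
Let $\Hm$ be symmetric, and PSD if $\alpha=1/2$. Let $0<\lambda\le\mu$, let $K\ge\max\{2,(\|\Hm\|+\mu)/\lambda\}$, and put $\delta_0=1/(8K^2)$. Given a $\delta_0$-solver $\Z$ for $\Hm^2+\mu^2\I$, we can apply $\delta$-solvers for $\Hm^2+\lambda^2\I$ and $\Hm^{2\alpha}+\lambda^{2\alpha}\I$ using $O((\mu/\lambda)^\alpha\log K\log(1/\delta))$ vector operations and products with $\Hm$ and $\Z$.
\end{lemma}
\begin{proof}
For $\alpha=1$, apply Lemma \ref{lem:cheb} with $b/a=O(\mu^2/\lambda^2)$.

For $\alpha=1/2$, define
\[
  \Y=\tfrac12(\Hm\Z+\Z\Hm)+\mu\Z,\qquad \Y_0=(\Hm+\mu\I)(\Hm^2+\mu^2\I)^{-1}.
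\]
Then $(\Hm+\mu\I)^{-1}\preceq\Y_0\preceq2(\Hm+\mu\I)^{-1}$, and
\[
  \|\Y-\Y_0\|\le\frac{\delta_0(\|\Hm\|+\mu)}{\mu^2}\le\frac1{8(\|\Hm\|+\mu)}.
\]
Therefore $\frac78\frac\lambda\mu(\Hm+\lambda\I)^{-1}\preceq\Y\preceq\frac94(\Hm+\lambda\I)^{-1}$, and Lemma \ref{lem:cheb} gives the solver for $\Hm+\lambda\I$.

If $\X$ is a $\delta_0$-solver for $\Hm+\lambda\I$, then $\|\X^2-(\Hm+\lambda\I)^{-2}\|\le3\delta_0/\lambda^2=\frac38(K\lambda)^{-2}$. The eigenvalues of $(\Hm+\lambda\I)^{-2}$ are at least $(K\lambda)^{-2}$. Hence $\X^2$ is within constant factors of $(\Hm+\lambda\I)^{-2}$, and so of $(\Hm^2+\lambda^2\I)^{-1}$. A second use of Lemma \ref{lem:cheb} completes the proof.
\end{proof}

\subsection{Uniform sampling}
Let $\Hm$ be $\theta$-flat and let $R>1$. Put $S_0=\{1,\dots,d\}$, and form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/R$. For a sufficiently large constant $c_0$, define
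\[
  \lambda_j=\theta\,(c_0LR^j)^{1/p},\qquad \Hm_{jk}=R^{(j+k)/2}\,\Hm[S_j,S_k].
\]

\begin{lemma}\label{lem:sample}
With high probability, the following hold for all $j,k\le O(L)$ and all $\lambda\ge\max\{\lambda_j,\lambda_k\}$. First, $\|\Hm_{jk}\|\le\frac32(\|\Hm\|+\lambda)$. Second,
\begin{equation}\label{eq:sample}
  \tfrac1{24}(\Hm_{jj}^2+\lambda^2\I)\preceq\Hm_{jk}\Hm_{jk}^T+\lambda^2\I\preceq24(\Hm_{jj}^2+\lambda^2\I).
\end{equation}
\end{lemma}
\begin{proof}
From the spectral decomposition, write $\Hm=\B\mat J\B^T$. Here $\B^T\B=\Sig$ is the diagonal matrix of singular values, $\mat J$ is a diagonal matrix of signs, and $\B\B^T=|\Hm|$. These factors are used only in the analysis. Let $\B_j$ consist of the rows of $R^{j/2}\B$ indexed by $S_j$, and put $\M_j=\B_j^T\B_j$. Then $\Hm_{jk}=\B_j\mat J\B_k^T$.

Since $x/(x+\lambda)\le(x/\lambda)^p$, each row $\mat b_i^T$ of $\B$ satisfies
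\[
  R^j\,\mat b_i^T(\Sig+\lambda_j\I)^{-1}\mat b_i
  =R^j\big[|\Hm|(|\Hm|+\lambda_j\I)^{-1}\big]_{ii}
  \le R^j(\theta/\lambda_j)^p=\frac1{c_0L}.
\]
Conjugate $\M_j+\lambda_j\I$ by $(\Sig+\lambda_j\I)^{-1/2}$, split the deterministic term into small pieces, and apply Theorem \ref{thm:tropp}. With high probability,
\begin{equation}\label{eq:chernoff}
  \tfrac12(\Sig+\lambda\I)\preceq\M_j+\lambda\I\preceq\tfrac32(\Sig+\lambda\I)
\end{equation}
holds for $\lambda=\lambda_j$, and hence for all $\lambda\ge\lambda_j$. This bounds $\|\B_j\|^2$ and proves the first claim.

For the second, let $\Gm=\B_j\B_j^T$ and $\X=\Hm_{jk}\Hm_{jk}^T$. We have the identities
\[
  \X+\lambda\Gm=\B_j\mat J(\M_k+\lambda\I)\mat J\B_j^T,\qquad
  \Gm^2+\lambda\Gm=\B_j(\M_j+\lambda\I)\B_j^T .
\]
Because $\mat J\Sig\mat J=\Sig$, \eqref{eq:chernoff} shows that these two matrices are within a factor of $3$ of each other. That is,
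\[
  \tfrac13\Gm^2-\tfrac23\lambda\Gm\preceq\X\preceq3\Gm^2+2\lambda\Gm .
\]
Using $\frac23\lambda\Gm\preceq\frac16\Gm^2+\frac23\lambda^2\I$ and $2\lambda\Gm\preceq\Gm^2+\lambda^2\I$, we find that
\[
  \tfrac16(\Gm^2+\lambda^2\I)\preceq\X+\lambda^2\I\preceq4(\Gm^2+\lambda^2\I).
\]
The matrix $\Gm$ does not depend on $k$. Comparing with the case $k=j$ proves \eqref{eq:sample}.
\end{proof}

\subsection{The recursive solver}

\begin{theorem}\label{thm:solver}
Let $\Hm$ be admissible and $\theta$-flat. Let $\theta n^{-O(1)}\le t\le\theta$ and $n^{-O(1)}\le\delta\le1/2$. In $\Ot(\nnz(\A))$ operations we can construct, with high probability, $\delta$-solvers for $\Hm^2+t^2\I$ and $\Hm^{2\alpha}+t^{2\alpha}\I$. One application of either solver costs
\[
  \Ot\big(\nnz(\A)\,\Delta^\beta\,(\theta/t)^\alpha\big).
\]
\end{theorem}
\begin{proof}
Take $R=L^{5/\eta}$, and let $\ell$ be the least integer with $R^\ell\ge4\Delta$. Lemma \ref{lem:norm} gives $\|\Hm\|\le\lambda_\ell$. By Lemma \ref{lem:sample}, we may assume that \eqref{eq:sample} holds and that $\|\Hm_{jk}\|\le3\lambda_\ell$ for $j,k\le\ell$. Put $K=4\lambda_\ell/t=n^{O(1)}$ and $\delta_0=1/(8K^2)$.

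We construct $\delta_0$-solvers $\Z_j$ for $\N_j=\Hm_{jj}^2+\lambda_j^2\I$, for $j=\ell,\dots,0$. The matrix $\N_\ell$ has condition number at most $10$, so $\Z_\ell$ needs only $O(L)$ products with $\Hm_{\ell\ell}$. Given $\Z_{j+1}$, put $\Cm=\Hm_{j,j+1}$ and $\lambda=\lambda_{j+1}$, and proceed in three steps.
\begin{enumerate}
\item By \eqref{eq:sample}, $\Cm^T\Cm+\lambda^2\I$ is within a factor of $24$ of $\N_{j+1}$. Thus $O(L)$ calls to $\Z_{j+1}$ give a $\delta_0$-solver $\mat W$ for it.
\item Let $\mat V=\lambda^{-2}(\I-\Cm\mat W\Cm^T)$. By the Woodbury identity and $\Cm(\Cm^T\Cm+\lambda^2\I)^{-1}\Cm^T\preceq\I$,
\[
  \|\mat V-(\Cm\Cm^T+\lambda^2\I)^{-1}\|\le\delta_0/\lambda^2 .
\]
Since $\|\Cm\|^2+\lambda^2\le K^2\lambda^2$, the operator $\mat V$ is a $\frac18$-solver for $\Cm\Cm^T+\lambda^2\I$. By \eqref{eq:sample}, $O(L)$ calls to $\mat V$ give a $\delta_0$-solver for $\Hm_{jj}^2+\lambda^2\I$.
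\item Lemma \ref{lem:lower} lowers $\lambda_{j+1}$ to $\lambda_j$ with $O(R^{\alpha/p}L^2)$ calls to the last solver. The result is $\Z_j$.
\end{enumerate}
One application of $\Z_j$ therefore makes $O(R^{\alpha/p}L^4)$ calls to $\Z_{j+1}$. For $n_0$ large, this number is at most $\frac12R^{\alpha/p+\eta}=\frac12R^{2+\beta}$. The application also uses $O(R^{2+\beta})$ vector operations and products with $\Hm_{jj}$, $\Cm$, and $\Cm^T$.

To keep these operations cheap, we skip isolated indices. Let $e_j$ be the number of off-diagonal nonzeros of $\Hm_{jj}$, and let $I_j\subseteq S_j$ be the set of rows that contain one. Then $|I_j|\le e_j$ and $I_{j+1}\subseteq I_j$. The matrices $\Hm_{jj}$, $\Cm$, and $\Hm_{j+1,j+1}$ split as direct sums along $I_j$ and its complement, and the bounds above hold for each summand. We run the three steps on $I_j$ only. Any coordinates outside $I_j$ form a diagonal system, which the caller solves exactly. Every vector operation and product at depth $j$ then costs $O(e_j)$.

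One application of $\Z_0$ consequently costs
\begin{equation}\label{eq:work}
  O\Big(d+R^{2+\beta}\sum_{j=0}^\ell2^{-j}R^{(2+\beta)j}e_j\Big).
\end{equation}
Since $\mathbb{E}e_j\le R^{-2j}\nnz(\A)$, the sum in \eqref{eq:work} has expectation at most $2R^{\beta\ell}\nnz(\A)$. We redraw the sets $S_j$ until the sum is at most twice this bound. With high probability $O(L)$ draws suffice, and Lemma \ref{lem:sample} holds for all of them. As $R^\ell\le4R\Delta$, the cost \eqref{eq:work} is then $\Ot(\nnz(\A)\Delta^\beta)$.

Finally, $\Hm_{00}=\Hm$ and $\lambda_0=\Ot(\theta)$. Lemma \ref{lem:lower} lowers $\lambda_0$ to $t$ with $\Ot((\theta/t)^\alpha)$ calls to $\Z_0$.
\end{proof}

\begin{remark}\label{rem:sharp}
The exponent of $\Delta$ matches a familiar barrier. Let $\M$ be symmetric (PSD if $\alpha=1/2$) with $O(1)$ nonzeros per row and $\|\M\|\le\kappa$, where $\kappa\ge1$. Let $m=\lceil\kappa^p\rceil$, and let $\mat 1\in\mathbb{R}^m$ be the vector of ones. Then $\Hm=\M\otimes(\mat 1\mat 1^T/m)$ is $1$-flat, has $m^2\nnz(\M)$ nonzeros, and has degeneracy $O(m)$. Solving $\Hm^2+\I$ with right-hand side $\mat b\otimes\mat 1$ solves $\M^2+\I$ with right-hand side $\mat b$.

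Theorem \ref{thm:solver} with any $0\le\beta<\alpha/p-2$ would therefore solve all such systems in $\Ot(\nnz(\M)\kappa^{p(2+\beta)})$ operations. This would be polynomially faster than the cost $\nnz(\M)\kappa^\alpha$ of Chebyshev iteration. The observation concerns the solver and is not a lower bound for trace estimation.
\end{remark}

\section{Flattening by diagonal rescaling}\label{sec:flatten}
Shrinking one row can increase the importance of the others. The following lemma limits this effect.

\begin{lemma}\label{lem:rescale}
Let $\Hm$ be symmetric, and let $\D$ be a positive diagonal matrix with $w_i=D_{ii}^2\in[\omega,1]$. Then
\[
  (|\D\Hm\D|^p)_{ii}\le w_i\,\omega^{p/2-1}\,(|\Hm|^p)_{ii}.
\]
\end{lemma}
\begin{proof}
For a matrix $\X$ with rows $\mat x_i^T$, define the ridge leverage score
\[
  \tau_i(\X,\lambda)=\big[\I-\lambda^2(\X\X^T+\lambda^2\I)^{-1}\big]_{ii}=\mat x_i^T(\X^T\X+\lambda^2\I)^{-1}\mat x_i .
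\]
The first expression is monotone in $\X\X^T$, and $\D\Hm\D^2\Hm\D\preceq\D\Hm^2\D$. The second expression and $\Hm\D^2\Hm\succeq\omega\Hm^2$ then give
\[
  \tau_i(\D\Hm\D,\lambda)\le\tau_i(\D\Hm,\lambda)\le\frac{w_i}{\omega}\,\tau_i(\Hm,\lambda/\sqrt\omega).
\]
For symmetric $\X$, the entry $(|\X|^p)_{ii}$ is a fixed multiple of $\int_0^\infty\lambda^{p-1}\tau_i(\X,\lambda)\,d\lambda$. Integrating the inequality proves the lemma.
\end{proof}

From now on, $\omega=2^{-2/p}$. The solver for a flat matrix lets us find the indices that come close to violating flatness.

\begin{lemma}\label{lem:heavy}
There is a constant $b>0$ with the following property. Let $\Hm$ be admissible and $\theta$-flat, with $\sigma_i(\Hm)\le\sigma_i$ for all $i$. In $\Ot(\nnz(\A)\Delta^\beta)$ operations we can find, with high probability, a set of at most $T(b\theta)$ indices that contains every $i$ with $(|\Hm|^p)_{ii}>\omega\theta^p$.
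\end{lemma}
\begin{proof}
Let $\mu_0^p=\omega\theta^p/2$ and $\mu_k=2^k\mu_0$. Define
\[
  g(x)=\sum_k\mu_k^p\,\frac{x^2}{x^2+\mu_k^2},
\]
where the sum ends at the first $k$ with $\mu_k\ge(4\Delta)^{1/p}\theta$. For $0\le x\le\|\Hm\|$,
\begin{equation}\label{eq:g}
  x^p\le\mu_0^p+4g(x),\qquad g(x)\le c_1x^p,\qquad c_1=\frac1{1-2^{-p}}+2 .
\end{equation}
For the first bound, use Lemma \ref{lem:norm} and the term with $\mu_k\le x<2\mu_k$ when $x>\mu_0$. For the second, split the sum at $\mu_k=x$ and bound the two geometric series.

Theorem \ref{thm:solver} gives a $\frac14$-solver $\Z$ for each $\N=\Hm^2+\mu_k^2\I$, because $\mu_k\ge\mu_0=\Omega(\theta)$ and $\Hm$ is $\max\{\theta,\mu_k\}$-flat. The matrix $\Y=\Hm\Z\,[\,\Hm\ \ \mu_k\I\,]$ satisfies
\[
  \tfrac9{16}\Hm\N^{-1}\Hm\preceq\Y\Y^T=\Hm\Z\N\Z\Hm\preceq\tfrac{25}{16}\Hm\N^{-1}\Hm .
\]
Multiplying $\Y$ by $O(L)$ Gaussian vectors estimates all its squared row norms within a factor of $2$, with high probability. Summing over $k$ gives estimates $\hat g_i$ within a factor of $4$ of $g(\Hm)_{ii}$.

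Select the indices with $\hat g_i>\omega\theta^p/32$. If $(|\Hm|^p)_{ii}>\omega\theta^p$, then \eqref{eq:g} gives $g(\Hm)_{ii}>\omega\theta^p/8$, so $i$ is selected. Conversely, a selected index has $(|\Hm|^p)_{ii}>2(b\theta)^p$, where $b^p=\omega/(256c_1)$.

The singular values of $\Hm$ that are at most $b\theta$ contribute at most $(b\theta)^p$ to any diagonal entry of $|\Hm|^p$. The remaining ones thus contribute more than $(b\theta)^p$ to each selected entry. Their total contribution to the trace is at most $(b\theta)^pT(b\theta)$, which bounds the size of the set.
\end{proof}

\begin{theorem}\label{thm:flatten}
Let $\theta_k=2^{-k/p}\hat\sigma$. In $\Ot(\nnz(\A)\Delta^\beta)$ operations we can compute, with high probability, diagonal matrices $0\prec\D_k\preceq\I$ for $0\le k\le O(L)$, starting with $\D_0=\I$, such that
\begin{enumerate}
\item the matrix $\A_k=\D_k\A\D_k$ is admissible and $\theta_k$-flat, and
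\item the number $r_k$ of diagonal entries of $\D_k$ that differ from $1$ is at most $T(b\theta_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $\A_0=\A$ is $\theta_0$-flat because $\theta_0\ge\sigma_1$. Given $\A_k$, apply Lemma \ref{lem:heavy}, and multiply the selected entries of $\D_k$ by $\sqrt\omega$ to get $\D_{k+1}$. This preserves admissibility and does not increase any singular value.

By Lemma \ref{lem:rescale}, a selected index has $(|\A_{k+1}|^p)_{ii}\le\omega^{p/2}\theta_k^p$. Any other index has $(|\A_{k+1}|^p)_{ii}\le\omega^{p/2-1}\cdot\omega\theta_k^p$. Both bounds equal $\theta_k^p/2=\theta_{k+1}^p$. Finally, \eqref{eq:tail} gives
\[
  r_k\le\sum_{j<k}T(b\theta_j)\le T(b\theta_k)\sum_{j<k}2^{j-k}\le T(b\theta_k).\qedhere
\]
\end{proof}

\section{Error and cost bounds for the multilevel estimator}\label{sec:multilevel}
For $s>0$ and $x\ge0$, define
\[
  \varphi_s(x)=\frac{x^{2\alpha}}{x^{2\alpha}+s^{2\alpha}},\qquad
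  \Phi(s)=\sum_i\varphi_s(\sigma_i),\qquad
  \Psi(s)=\sum_i\log\big(1+(\sigma_i/s)^{2\alpha}\big).
\]
When $\alpha=1/2$, these are the effective dimension $\Phi(s)=\tr\A(\A+s\I)^{-1}$ and the regularized log-determinant $\Psi(s)=\log\det(\I+\A/s)$. When $\alpha=1$, they are the same quantities for $\A^2$ with parameter $s^2$.

\subsection{Choice of levels}
We compute the matrices of Theorem \ref{thm:flatten} once. A level is then specified by a shift $s$ and a parameter $\kappa$, which trades bias against cost.

\begin{lemma}\label{lem:level}
Let $\kappa\ge1$, $s>0$, and $0<\delta\le1/2$, with $\kappa$, $s/\sigma_1$, $\sigma_1/s$, and $1/\delta$ all at most $n^{O(1)}$. We can choose a matrix $\Hm$ among the $\A_k$, with a known integer $r\le T(\kappa s)$, such that
\begin{equation}\label{eq:bias}
  0\le\tr g(|\A|)-\tr g(|\Hm|)\le2r
\end{equation}
for every nondecreasing $g:[0,\infty)\to[0,1]$. Moreover, in $\Ot(\nnz(\A))$ operations we can construct, with high probability, a symmetric operator $\widetilde\F$ with $\|\widetilde\F-\varphi_s(|\Hm|)\|\le\delta$. One application of it costs
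\[
  \Ot\big(\nnz(\A)\,\Delta^\beta\min\{\kappa,\,1+\sigma_1/s\}^\alpha\big).
\]
\end{lemma}
\begin{proof}
Let $k$ be the largest index with $b\theta_k\ge\kappa s$, or $k=0$ if there is none. Take $\Hm=\A_k$ and $r=r_k$. Since $r_0=0$, we have $r\le T(\kappa s)$ in both cases. The difference $\A-\Hm$ has rank at most $2r$, so $\sigma_{i+2r}\le\sigma_i(\Hm)\le\sigma_i$. This proves \eqref{eq:bias}.

We also have $\theta_k=O(\min\{\kappa s,\sigma_1\})$. Apply Theorem \ref{thm:solver} with $\theta=\max\{\theta_k,s\}$ to obtain a $\delta$-solver $\Z$ for $\Hm^{2\alpha}+s^{2\alpha}\I$, and put $\widetilde\F=\I-s^{2\alpha}\Z$.
\end{proof}

The shifts come from a quadrature rule.

\begin{lemma}\label{lem:quad}
Let $S$ be either $\sum_i\sigma_i^p$, with $p<2\alpha$, or $\Psi(t)$. There are $O(L^2)$ explicit shifts $s_k$ and weights $v_k>0$, with $s_k/\sigma_1$ and $\sigma_1/s_k$ at most $n^{O(1)}$, such that
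\[
  \Big|\sum_kv_k\Phi(s_k)-S\Big|\le\eps S .
\]
In the first case $v_k=O(s_k^p/L)$. In the second case $v_k\le1/L$ and $s_k\ge t$.
\end{lemma}
\begin{proof}
For $0<x\le\sigma_1$ and $y=(x/t)^{2\alpha}$, we use the representations
\begin{align*}
  x^p&=\frac{2\alpha}{\pi}\sin\Big(\frac{\pi p}{2\alpha}\Big)\int_{\mathbb R}s^p\varphi_s(x)\,du,&& s=\hat\sigma e^u,\\
  \log(1+y)&=\int_{\mathbb R}\frac{e^u}{1+e^u}\,\varphi_s(x)\,du,&& s=t(1+e^u)^{1/(2\alpha)}.
\end{align*}
In the second line, $\varphi_s(x)=y/(1+y+e^u)$. Each integrand $w$ is analytic in the strip $|\operatorname{Im}u|\le1$ and decays exponentially there. It also satisfies $|w(u)|=O(w(\operatorname{Re}u))$ uniformly in $x$, because $|a+z|\ge\cos(1)\,(a+|z|)$ when $a>0$ and $|\arg z|\le2$. By \cite[Theorem 5.1]{tw}, the trapezoidal rule with step $1/L$ has relative error $O(e^{-2\pi L})\le\eps/2$.

Now discard the nodes with $|u|>CL$. In the first case the loss for each singular value is $O(\sigma_1^p(n^{-Cp}+n^{-C(2\alpha-p)}))$, while $S\ge\sigma_1^p$. In the second case $w(u)\le ye^{-|u|}$, so the loss is $O(yn^{-C})$, while $\log(1+y)\ge y/(1+n^2)$. For a large constant $C$, the total loss is at most $\eps S/2$.
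\end{proof}

For a given $\kappa$, let $\Hm^{(k)}$ and $r^{(k)}$ be the matrix and integer that Lemma \ref{lem:level} assigns to $s_k$. Our estimator is \eqref{eq:gamma} with the PSD matrices
\[
  \F_k=v_k\,\varphi_{s_k}(|\Hm^{(k)}|).
\]
By \eqref{eq:bias}, its bias has a computable bound:
\begin{equation}\label{eq:E}
  0\le\sum_kv_k\Phi(s_k)-\sum_k\tr\F_k\le E:=2\sum_kv_kr^{(k)} .
\end{equation}
We evaluate the quadratic forms with the operators $\widetilde\F$. This changes $\Gamma$ by at most $\delta d\sum_kv_k$. In each application below, $\sum_kv_k\le n^{O(1)}S$, so the change is at most $\eps S$ for a suitable $\delta=n^{-O(1)}$.

\subsection{Schatten quasi-norms}

\begin{theorem}\label{thm:schatten}
Fix $p\in(0,1]$ and $\beta\ge0$ satisfying \eqref{eq:eta}, with $p<1$ if $\alpha=1/2$. There is an algorithm that, given a symmetric matrix $\A$ (PSD if $\alpha=1/2$), estimates $\sum_i\sigma_i^p$ to relative error $\eps$ with high probability in
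\[
  \Ot\big(\nnz(\A)\,\Delta^\beta\,\eps^{-\max\{2,\,1+\alpha/p\}}\big)
\]
operations. The factor $\Delta^\beta$ can be omitted for every matrix if $p>1/2$, and for every PSD matrix if $p>1/4$.
\end{theorem}
\begin{proof}
Let $S=\sum_i\sigma_i^p$ and $\kappa=(L/\eps)^{1/p}$. Since $r^{(k)}\le T(\kappa s_k)\le S/(\kappa s_k)^p$ and $v_k=O(s_k^p/L)$, the $O(L^2)$ levels give
\[
  E=O(L\kappa^{-p}S)=O(\eps S).
\]

Put $y_k=\max\{1,\hat\sigma/s_k\}$. Because $p<2\alpha$,
\[
  \|\F_k\|\le v_k\varphi_{s_k}(\sigma_1)=O(\min\{s_k,\sigma_1\}^p)=O(y_k^{-p}S).
\]
Take $m_k=\lceil CL\eps^{-2}y_k^{-p}\rceil$ for a large constant $C$. As $\sum_k\tr\F_k\le2S$, Corollary \ref{cor:ht} bounds the sampling error by $O(\eps S)$ with high probability. The total error is $O(\eps S)$, and we rescale $\eps$ by a constant.

By Lemma \ref{lem:level}, level $k$ costs $\Ot(\nnz(\A)\Delta^\beta)$ times
\[
  (1+\eps^{-2}y_k^{-p})\min\{\kappa,y_k\}^\alpha
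  \le\kappa^\alpha+\eps^{-2}\max\{1,\kappa^{\alpha-p}\}
  =\Ot\big(\eps^{-\max\{2,\,1+\alpha/p\}}\big).
\]
Summing over the levels and adding the cost of Theorem \ref{thm:flatten} completes the proof.
\end{proof}

The multilevel allocation matters in the last display, since the expensive levels receive the fewest samples. The endpoint $p=1$ is the nuclear norm, at cost $\Ot(\nnz(\A)/\eps^2)$.

\subsection{Log-determinants, effective dimensions, and counts}
For a threshold $t>0$, define
\begin{equation}\label{eq:kappap}
  \kappa_p(t)=\Big(\frac1{\nu(t)}\sum_{\sigma_i>t}(\sigma_i/t)^p\Big)^{1/p},
\end{equation}
and set $\kappa_p(t)=1$ if $\nu(t)=0$. This power mean is at most $\max\{1,\sigma_1/t\}$, the ratio that governs polynomial methods, and it can be far smaller.

\begin{theorem}\label{thm:logdet}
Fix $p\in(0,1]$ and $\beta\ge0$ satisfying \eqref{eq:eta}. There is an algorithm that, given a symmetric matrix $\A$ (PSD if $\alpha=1/2$) and $t>0$, estimates $\Phi(t)$ and $\Psi(t)$ to relative error $\eps$ with high probability in
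\[
  \Ot\big(\nnz(\A)\,\Delta^\beta\,\kappa_p(t)^\alpha\,\eps^{-2-\alpha/p}\big)
\]
operations. At $1/\eps$ times this cost, it also returns $\tilde\nu$ with
\[
  (1-\eps)\,\nu(t)\le\tilde\nu\le(1+\eps)\,\nu((1-\eps)t).
\]
The algorithm does not need to know $\kappa_p(t)$.
\end{theorem}
\begin{proof}
For $\Psi(t)$ use Lemma \ref{lem:quad}, and for $\Phi(t)$ use the single shift $t$ with weight $1$. Let $S=\sum_kv_k\Phi(s_k)$. In both cases $S\ge\nu(t)/2$ and $S\ge n^{-O(1)}$.

For $\kappa=1,2,4,\dots$, compute $\Gamma$ with $m_k=O(L\eps^{-2})$ samples on every level, and stop as soon as $E\le\eps\Gamma$. Since $\|\F_k\|\le S$, Corollary \ref{cor:ht} and \eqref{eq:E} give, with high probability,
\[
  S-E-2\eps S\le\Gamma\le S+2\eps S .
\]
On stopping we therefore have $E\le2\eps S$ and $|\Gamma-S|\le4\eps S$.

The procedure stops once $E\le\eps S/2$, because then $\Gamma\ge S/2$. Using $s_k\ge t$, $\sum_kv_k=O(L)$, and \eqref{eq:tail},
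\[
  E=O\big(L\,T(\kappa t)\big)=O\big(L\,(\kappa_p(t)/\kappa)^p\,\nu(t)\big)=O\big(L\,(\kappa_p(t)/\kappa)^p\,S\big).
\]
Thus the last value of $\kappa$ is $O(\kappa_p(t)(L/\eps)^{1/p})$, and Lemma \ref{lem:level} gives the stated cost.

For the count, use Lemma \ref{lem:level} with $s=t$ and $\delta=\eps/(20d)$. We have $\varphi_t(x)>\frac12$ for $x>t$, and $\varphi_t(x)\le\frac12-\frac\eps4$ for $x\le(1-\eps)t$. A standard approximation of the sign function \cite[Lemma 25]{gslw} gives a polynomial $g:[-1,2]\to[0,1]$ of degree $O(L/\eps)$ with
\[
  g\le\delta\ \text{ on }[-1,\tfrac12-\tfrac\eps5],\qquad g\ge1-\delta\ \text{ on }[\tfrac12-\tfrac\eps{10},2].
\]
It depends only on $\eps$ and $d$, and we regard it as precomputed. By Weyl's inequality and \eqref{eq:bias},
\[
  \nu(t)-2r-\eps/20\le\tr g(\widetilde\F)\le\nu((1-\eps)t)+\eps/20 .
\]
The matrix $g(\widetilde\F)$ is PSD, so $O(L\eps^{-2})$ samples give an estimate $\Gamma$ of its trace with relative error $\eps$. Double $\kappa$ until $2r\le\eps\Gamma$. Return $\Gamma$ if it is at least $1/2$, and zero otherwise.

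If $\nu(t)=0$, then $r=0$ and we stop at once. Otherwise we stop as soon as $2r\le\eps\nu(t)/2$, if not earlier, and this occurs for some $\kappa=O(\kappa_p(t)\eps^{-1/p})$. On stopping, $\Gamma\ge(1-\eps)(\nu(t)-\eps\Gamma-\eps/20)$. The output thus lies between $(1-O(\eps))\nu(t)$ and $(1+O(\eps))\nu((1-\eps)t)$. Rescaling $\eps$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:decay}
Suppose that $\sigma_i\le C(j/i)^\gamma\sigma_j$ for all $i\le j\le d$, with constants $C,\gamma>0$, and let $t>0$ satisfy $t\ge\sigma_d$. If $\gamma<2$, or if $\A$ is PSD and $\gamma<4$, then the three estimates of Theorem \ref{thm:logdet} cost $\Ot(\nnz(\A)\operatorname{poly}(1/\eps))$ operations. For larger $\gamma$, the cost is multiplied by $\Delta^\beta$, for any fixed $\beta>\alpha\gamma-2$.
\end{corollary}
\begin{proof}
Let $\beta\ge0$ satisfy $\beta>\alpha\gamma-2$, and choose $p$ with $\alpha/(2+\beta)<p<\min\{1,1/\gamma\}$. Then \eqref{eq:eta} holds. The index $j=\nu(t)+1$ is at most $d$ and has $\sigma_j\le t$. Hence $T(t)\le C^p\sum_{i<j}(j/i)^{\gamma p}=O(\nu(t))$, so $\kappa_p(t)=O(1)$.
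\end{proof}

For comparison, a PSD matrix with eigenvalues $i^{-3}$ and threshold $t=d^{-3}$ has $\sqrt{\sigma_1/t}=d^{3/2}$. Corollary \ref{cor:decay} still gives nearly linear time for it. We close with the unregularized determinant.

\begin{corollary}
Let $p$ and $\beta$ be as in Theorem \ref{thm:logdet}, let $0<u\le\sigma_d$ be given, and put $\bar\kappa=\big(\frac1d\sum_i(\sigma_i/u)^p\big)^{1/p}$. With high probability, $\log|\det\A|$ can be estimated to additive error $\eps d$ in $\Ot(\nnz(\A)\Delta^\beta\bar\kappa^\alpha\eps^{-5/2-\alpha/p})$ operations, where $\Ot$ also hides powers of $\log(\sigma_1/u)$.
\end{corollary}
\begin{proof}
Take $t=u\eps^{1/(2\alpha)}$, so that $\kappa_p(t)^\alpha=\bar\kappa^\alpha\eps^{-1/2}$. Then
\[
  \frac{\Psi(t)}{2\alpha}+d\log t-\log|\det\A|=\frac1{2\alpha}\sum_i\log\big(1+(t/\sigma_i)^{2\alpha}\big)\in[0,\eps d].
\]
Since $\Psi(t)=O(dL)$, it suffices to estimate $\Psi(t)$ to relative error $\eps/L$ and then rescale $\eps$.
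\end{proof}

\section{Conclusion}\label{sec:conclusion}
A multilevel trace estimator can vary the matrix, as well as the accuracy of the approximation, from one level to the next. Doing so gives nearly input-sparsity time for Schatten quasi-norms with $p>1/2$, with $p>1/4$ for PSD matrices, and with every fixed $p>0$ for patterns of bounded degeneracy. It gives the same for regularized log-determinants, effective dimensions, and singular value counts under the decay conditions of Corollary \ref{cor:decay}.

The results have three limitations. The hidden logarithmic factors are large, and we have neither implemented the method nor analyzed it in finite precision. For dense matrices and small $p$, methods that use fast matrix multiplication \cite{musco,ds} are faster than our bound. The log-determinant bounds also retain the factor $\kappa_p(t)^\alpha$, so they are not nearly linear for every spectrum. Remark \ref{rem:sharp} indicates that passing the thresholds $1/2$ and $1/4$ will need either a faster general linear solver or an estimator that avoids solving with flat matrices.

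\end{document}
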